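# Exact Rates of Homothetic Extrapolation for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much smoothness extrapolated trees and nearest neighbour rules can exploit. These methods fix a cell around the query point. Of each observation in the cell they use only the response and the homothetic ratio at which it enters. We study *arbitrary* functions of such data. Let the responses be bounded, the regression function $\beta$-Hölder, and the design density on $[0,1]^d$ $\gamma$-Hölder and bounded above and below. For data-independent axis-parallel partitions with sides at most $1/2$, we prove that the minimax integrated risk is of order $n^{-2s/(2s+d)}$, where $s=\min\{\beta,\gamma+1\}$. The same holds on an interior cube for data-independent centrally symmetric cells, such as the balls of any norm. The obstruction at $\gamma+1$ already occurs for binary responses with an affine regression function. Hence the rate stated by Cai et al. (2023) for the *extrapolated random tree for regression* (ERTR) under a merely bounded density fails for every $\beta>1$, and no change of the extrapolation step can restore it. Changing the cell does help. For $d\ge2$ and $\beta>1$, one thin random cone attains $n^{-6\beta/((2\beta+1)(d+2))}$ without design smoothness, which is faster than the Lipschitz rate.

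## 1. Introduction

Local averaging is simple and easy to interpret, but it makes little use of smoothness. For a $\beta$-Hölder regression function, local polynomials reach the optimal rate $n^{-2\beta/(2\beta+d)}$ (Stone, 1982), at the price of fitting a multivariate polynomial at each query.

Extrapolation promises the same rate from a univariate fit. One averages the responses over nested neighbourhoods, regresses the averages on the size of the neighbourhood, and reads off the value at size zero. Multiscale nearest neighbours (Okuno & Shimodaira, 2020) work in this way, and signed nearest neighbour weights (Samworth, 2012) and local radial regression (Cao et al., 2021) are close relatives. Their guarantees assume a smooth design density, and Okuno & Shimodaira ask whether this assumption can be relaxed. Cai et al. (2023) carried the idea to trees by shrinking a leaf homothetically towards the query. They stated the optimal rate for every $\beta$, assuming only that the density is bounded above and below.

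Earlier work suggests that the design matters. Fan (1992) showed how the derivative of the density harms the Nadaraya–Watson estimator. The exponent $\min\{\beta,\gamma+1\}$ appears in the *upper* bounds of Cattaneo, Klusowski & Underwood (2023) for debiased Mondrian forests. Tan et al. (2022) proved lower bounds for honest trees that average within leaves. These results concern particular estimators, and leave open whether a better extrapolation could learn the design bias from the observed distances and remove it. The closest result that we know for a whole class of distance-based estimators is due to Cattaneo, Titiunik & Yu (2025). It concerns the uniform error along an irregular boundary curve in the plane. Bad behaviour at exceptional points does not determine the integrated risk, for which one distribution has to be hard at a constant fraction of all queries.

We answer the question by treating the input of the extrapolation step as a statistical experiment. Our contributions are the following.

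(i) We prove the lower bound $n^{-2(\gamma+1)/(2(\gamma+1)+d)}$ for every estimator, linear or not, that uses the ratios and responses in a data-independent cell. The cell may be a leaf of an axis-parallel partition with sides at most $1/2$, or any centrally symmetric star-shaped set in the domain, however rough or eccentric. We also give versions for a single fixed distribution, for ensembles of symmetric cells, for classification and, up to logarithms, for data-dependent dyadic trees.

(ii) We prove a matching upper bound for ERTR. Thus ERTR is optimal in its class, and this class reaches Stone's rate if and only if $\gamma\ge\beta-1$. This corrects Theorem 3.1 of Cai et al. (2023). For balls, it gives the exact design smoothness that distance-based regression needs.

(iii) We show that the shape of the cell matters. For $d\ge2$ and $\beta>1$, extrapolation in one thin random cone beats $n^{-2/(2+d)}$ for all densities bounded above and below.

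## 2. Methodology

Section 2.1 fixes the model. Section 2.2 defines the class of estimators, Section 2.3 places existing methods in it, and Section 2.4 introduces the cone estimator.

### 2.1. Preliminaries

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim\mathrm P$, with $X\in\mathcal X=[0,1]^d$ and $Y\in[-1,1]$. Let $p$ be the density of $X$ and $f(x)=\mathbb E(Y\mid X=x)$ the Bayes function. The expected excess risk of an estimator is
$$\mathcal E(\hat f,\mathrm P):=\mathbb E\int_{\mathcal X}(\hat f(x)-f(x))^2p(x)\,dx .$$

Fix $c_L>0$. For $\beta=k+\alpha$ with an integer $k\ge0$ and $\alpha\in(0,1]$, a function belongs to $C^\beta$ if its derivatives of orders $1,\dots,k$ are bounded by $c_L$ and its $k$-th derivative is $\alpha$-Hölder with constant $c_L$. Membership in $C^0$ imposes no condition. For $\beta>0$ and $\gamma\ge0$, put
$$\mathcal P(\beta,\gamma):=\{\mathrm P:\ f\in C^\beta,\ p\in C^\gamma,\ 1/2\le p\le2\}.$$
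Let $\mathcal A(\gamma)$ consist of the distributions for which $p\in C^\gamma$ is continuous, $1/2\le p\le 2$, $Y\in\{-1,1\}$, and $f$ is affine with $\|\nabla f\|_2\le c_L/\sqrt d$. Then $\mathcal A(\gamma)\subset\mathcal P(\beta,\gamma)$ for every $\beta$.

We write $|A|$ for Lebesgue measure, $\mathbb S$ for the unit sphere, $dv$ for its uniform probability measure, and $Q:=[1/8,1/4]^d$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, on the query or on the cells.

### 2.2. Homothetic Estimators

**Definition 2.1.** A *cell at $x$* is a compact set $A\subset\mathcal X$ of positive volume that is star-shaped about $x$. Its homothetic copies are $A_r:=x+r(A-x)$, and the *ratio* of a point $z$ is
$$\rho(z):=\inf\{r>0:z\in A_r\}\in[0,\infty].$$
The *record* of an observation $(z,y)$ is $(\rho(z),y)$ if $z\in A$, and a blank symbol otherwise. The *radial data* of $A$ are the records of the $n$ observations.

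**Definition 2.2.** A *homothetic estimator* chooses a cell $A(x)$ at almost every $x$, possibly at random but independently of the sample. Its value $\hat f(x)$ is any measurable function of $x$, the cell and its radial data.

- It is of *tree type* if $A(x)$ is the closed leaf containing $x$ in a finite partition of $\mathcal X$ into axis-parallel boxes with sides at most $1/2$.
- It is of *symmetric type* if $A(x)-x=-(A(x)-x)$.

A *symmetric ensemble of size $B$* is a sum of $B$ bounded estimators of symmetric type, whose cells are jointly independent of the sample. For a single estimator of either type we set $B=1$.

### 2.3. Extrapolated Trees and Nearest Neighbours

ERTR repeatedly halves every box along a longest side. With $N$ leaves, each leaf has volume $1/N$ and diameter at most $2\sqrt d\,N^{-1/d}$. Let $\bar Y_r$ be the mean response in $A_r$, or zero if $A_r$ contains no observation. Given integers $V>L\ge0$, ERTR fits a polynomial of degree $L$ to the points $(i/V,\bar Y_{i/V})$, $1\le i\le V$, by least squares and returns the intercept. Thus
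$$\hat f_{\mathrm E}(x)=\sum_{i=1}^V w_i\bar Y_{i/V},\qquad \sum_{i=1}^V w_i(i/V)^j=\mathbf 1\{j=0\}\quad(0\le j\le L),\tag{1}$$
with weights depending only on $V$ and $L$. It is of tree type once $N\ge2^d$. It remains so if one adds a ridge penalty, uses the counts in the copies $A_r$, or selects $V$ and $L$ from the radial data.

Next fix a norm, and consider any $[-1,1]$-valued rule based on the distances and responses of at most $cn$ nearest neighbours. For $x\in Q$, a ball of fixed radius about $x$ lies in $\mathcal X$. If $c$ is small, this ball contains those neighbours except with exponentially small probability. On $Q$ the rule therefore agrees with an estimator of symmetric type outside a negligible event. All our lower bounds use only queries in $Q$, so they apply to such rules for large $n$.

### 2.4. Extrapolated Random Cone for Regression

Let $d\ge2$ and $\beta=k+\alpha>1$. Draw $v^0$ uniformly from $\{v\in\mathbb S:\min_i v_i\ge1/(2\sqrt d)\}$. For a query $x$, obtain $v=v(x)$ from $v^0$ by reversing the sign of each coordinate $i$ with $x_i>1/2$. Define
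$$K_v:=\{r(wv+hu):\ 0\le r\le1,\ u\perp v,\ \|u\|_2\le1\},\qquad h=n^{-\frac1{d+2}},\quad w=h^{\frac3{2\beta+1}}.\tag{2}$$
Since $w\to0$ and $h/w\to0$, the cell $x+K_v$ lies in $\mathcal X$ for all large $n$. The ratio of a point $z$ in it is $v\cdot(z-x)/w$.

The *extrapolated random cone for regression* (ERCR), denoted by $\hat f_{\mathrm C}$, regresses the responses in this cell on $1,\rho,\dots,\rho^k$ by least squares. It returns the intercept truncated to $[-1,1]$, or zero if the fit is not unique.

## 3. Theoretical Results

Section 3.1 gives the lower bounds. Sections 3.2 and 3.3 give the rates of ERTR and ERCR.

### 3.1. Lower Bounds for Homothetic Estimators

Write
$$\delta_n:=n^{-\frac{\gamma+1}{2(\gamma+1)+d}} .$$
Throughout this subsection $d\ge1$, $\gamma\ge0$, and $c>0$ depends only on $d,\gamma,c_L$.

**Theorem 3.1.** *Let $\hat f_n$ be of tree type, of symmetric type, or a symmetric ensemble of size $B=B_n$.*

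*(i) For every $n$,*
$$\sup_{\mathrm P\in\mathcal A(\gamma)}\mathcal E(\hat f_n,\mathrm P)\ \ge\ c\,\delta_{nB}^2=c\,(nB)^{-\frac{2(\gamma+1)}{2(\gamma+1)+d}} .$$

*(ii) For every sequence of such estimators and every positive sequence $\epsilon_n=o(\delta_{nB_n}^2)$, there is a single $\mathrm P\in\mathcal A(\gamma)$ with $\limsup_n\mathcal E(\hat f_n,\mathrm P)/\epsilon_n=\infty$.*

On $\mathcal A(\gamma)$, truncated linear least squares has risk $O(1/n)$. The loss in Theorem 3.1 is therefore caused entirely by reducing the covariates to ratios. Roughly, the radial data cannot tell a rise in the intercept from a small transfer of design mass from the low side of the query to the high side. For $\beta>\gamma+1$, part (i) also shows that a symmetric ensemble needs $B\gtrsim n^{d(\beta-\gamma-1)/((\gamma+1)(2\beta+d))}$ members to reach Stone's rate.

Choosing the split coordinates and the depth of a dyadic tree from the data gains at most logarithmic factors. A *dyadic box* is a product of intervals of the form $[j2^{-l},(j+1)2^{-l}]$.

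**Theorem 3.2.** *Let $n\ge2$. For each dyadic box $A$ with sides in $[1/n,1/2]$ and each $x\in A$, fix a function $T_{x,A}$ of the radial data of $A$ at $x$. Select a partition into such boxes by any rule, which may use the whole sample, and put $\hat f(x)=T_{x,A(x)}$. Then*
$$\sup_{\mathrm P\in\mathcal A(\gamma)}\mathcal E(\hat f,\mathrm P)\ge c\,\delta_n^2(\log n)^{-4d}.$$

The obstruction also persists when only the sign of $f$ is wanted.

**Theorem 3.3.** *There is $C_0=C_0(d,\gamma,c_L)$ with the following property. For every $\{-1,1\}$-valued estimator of tree or symmetric type, some $\mathrm P\in\mathcal A(\gamma)$ satisfies the margin condition $\mathrm P(|f(X)|\le u)\le C_0u$ for all $u>0$, and gives expected excess misclassification risk at least $c\,\delta_n^2$.*

Under this margin condition and a density bounded above and below, local polynomial classifiers attain $n^{-2\beta/(2\beta+d)}$ (Audibert & Tsybakov, 2007). Taking $\gamma=0$ shows that none of the nearest neighbour rules of Section 2.3 does so for any $\beta>1$.

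### 3.2. Convergence Rates for ERTR

**Theorem 3.4.** *Let $s=\min\{\beta,\gamma+1\}$. Fix $V>L\ge\lceil s\rceil-1$ and use $N\asymp n^{d/(2s+d)}$ leaves. Then*
$$\sup_{\mathrm P\in\mathcal P(\beta,\gamma)}\mathcal E(\hat f_{\mathrm E},\mathrm P)\ \asymp\ \inf_{\hat f\text{ of tree type}}\ \sup_{\mathrm P\in\mathcal P(\beta,\gamma)}\mathcal E(\hat f,\mathrm P)\ \asymp\ n^{-\frac{2s}{2s+d}} .$$
*If the risk is integrated over $Q$ only, the minimax risk over estimators of symmetric type has the same order. It is attained by (1) with the balls of any fixed norm.*

Theorem 3.1 of Cai et al. (2023) asserts that, for $\gamma=0$, the excess risk of ERTR is $O((\log n/n)^{2\beta/(2\beta+d)})$ with probability at least $1-2/n^2$. As ERTR is bounded, the same bound would hold in expectation. For every $\beta>1$ and every deterministic sequence of depths tending to infinity, our Theorem 3.1(ii) supplies a fixed distribution that violates it.

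The gap is in the proof of their Proposition 2.4. The coefficients $b_j$ constructed there contain the density at $x+r(z-x)$, so they depend on $r$, and the expansion is not a polynomial in $r$. Theorem 3.4 recovers their rate in expectation, without the logarithm, exactly when $\gamma\ge\beta-1$.

### 3.3. Convergence Rates for ERCR

**Theorem 3.5.** *Let $d\ge2$ and $\beta>1$. For all large $n$,*
$$\sup_{\mathrm P\in\mathcal P(\beta,0)}\mathcal E(\hat f_{\mathrm C},\mathrm P)\lesssim n^{-\frac{3}{d+2}\cdot\frac{2\beta}{2\beta+1}},$$
*where the expectation includes the random direction.*

This exponent lies strictly between $2/(2+d)$ and $2\beta/(2\beta+d)$. In particular, Theorem 3.1 cannot be extended to all convex cells. In a thin cone the ratio nearly locates the observation, and the remaining transverse design bias averages out along a random axis.

## 4. Conclusion

With one data-independent axis-parallel leaf or symmetric cell, extrapolation can use one more derivative of the regression function than the design density has, and no more. This is a limit of the radial data, and ERTR attains it.

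Three questions remain open. Our lower bounds use binary responses, so they do not cover models with a known additive noise law. They do not cover forests of many off-centre boxes, or trees with arbitrary data-dependent thresholds. Finally, we do not know whether the exponent of Theorem 3.5 is the best possible over all cell shapes.

## References

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

Cai, Y., Ma, Y., Dong, Y., and Yang, H. Extrapolated random tree for regression. *ICML*, PMLR 202, 2023.

Cao, R., Okuno, A., Nakagawa, K., and Shimodaira, H. Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951, 2021.

Cattaneo, M. D., Klusowski, J. M., and Underwood, W. G. Inference with Mondrian random forests. arXiv:2310.09702, 2023.

Cattaneo, M. D., Titiunik, R., and Yu, R. Estimation and inference in boundary discontinuity designs: Distance-based methods. arXiv:2510.26051, 2025.

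Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.

Fan, J. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87:998–1004, 1992.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Härdle, W., Kerkyacharian, G., Picard, D., and Tsybakov, A. *Wavelets, Approximation, and Statistical Applications*. Springer, 1998.

Okuno, A. and Shimodaira, H. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*, 33, 2020.

Samworth, R. J. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40(5):2733–2763, 2012.

Stein, C. Efficient nonparametric testing and estimation. *Third Berkeley Symposium*, 1:187–195, 1956.

Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.

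Tan, Y. S., Agarwal, A., and Yu, B. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*, 2022.

## A. Error Analysis

This appendix states the propositions behind the theorems. All proofs are in Appendix B.

### A.1. Error Analysis for the Lower Bounds

We use two classical devices: a least favourable nuisance direction (Stein, 1956) and integration by parts against a prior (Gill & Levit, 1995). The difficulty is that one prior must serve all queries and all cells, while the nuisance direction depends on the query and on the random design itself.

#### A.1.1. The distributions and the prior

We treat two cases in parallel:
$$\begin{aligned}\text{symmetric case:}&\quad f(z)=\theta+\varepsilon\,v\cdot z,&&\bar p(z)=q(v\cdot z);\\ \text{tree case:}&\quad f(z)=\theta+\varepsilon\textstyle\sum_i z_i,&&\bar p(z)=\textstyle\prod_i q^i(z_i).\end{aligned}$$
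Here $|\theta|\le1/4$ and $v\in\mathbb S$. In the tree case, all references to the parameter $v$ are to be ignored.

Let $\|\cdot\|_\gamma$ be the full Hölder norm on $\mathbb R$, or the supremum norm if $\gamma=0$. Each *factor* $q$ or $q^i$ ranges over the set $\mathcal F$, defined as the $\|\cdot\|_\gamma$-closure of the functions that have bounded derivatives of all orders and satisfy $\|q-1\|_\gamma<\varepsilon$. Fix a smooth probability density $\psi$ supported in $(3/4,1)^d$, and set
$$p=\bar p+\Big(1-\int_{\mathcal X}\bar p\Big)\psi,\qquad \mathrm P(Y=\pm1\mid X=z)=\frac{1\pm f(z)}2 .$$
Fix $\varepsilon=\varepsilon(d,\gamma,c_L)\le1/(8d)$ so small that all these distributions lie in $\mathcal A(\gamma)$. Then $|f|\le1/2$, and $p=\bar p$ on $W:=[0,3/4]^d$. The parameters form a complete metric space $\Omega$.

A *window* in $\Omega$ restricts $\theta$ to a nondegenerate interval $I$, restricts $v$ to a cap $\Sigma$ of positive measure, and restricts each factor to a ball $\|q-q_0\|_\gamma\le\eta$. Here $\eta>0$, and each centre $q_0$ has bounded derivatives of all orders and satisfies $\|q_0-1\|_\gamma+\eta<\varepsilon$. Every nonempty open subset of $\Omega$ contains a window. The *standard window* has $I=[-1/4,1/4]$, $\Sigma=\mathbb S$, $q_0=1$ and $\eta=\varepsilon/2$. In the lower-bound arguments, constants may depend on the window but not on $B$.

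Put
$$h=(nB)^{-1/(2\gamma+2+d)},\qquad \delta=h^{\gamma+1}=\delta_{nB},\qquad h_l=2^{-l}h,\qquad\Lambda=\gamma+d+1,$$
and fix an integer $M\ge\Lambda+1$. Let $\varphi$ be a compactly supported orthonormal scaling function with $M$ continuous derivatives. Write $\varphi_{lm}(u)=\varphi(u/h_l-m)$, and let $\Pi_l$ be the orthogonal projection in $L_2(\mathbb R)$ onto the closed span of $\{\varphi_{lm}\}_{m\in\mathbb Z}$. These spans increase with $l$, and
$$\Big\|\sum_m b_m\varphi_{lm}\Big\|_2^2=h_l\sum_m b_m^2,\qquad\|G-\Pi_lG\|_2\le Ch_l^M\|G^{(M)}\|_2\tag{3}$$
for $G$ in the Sobolev space $H^M(\mathbb R)$ (Daubechies, 1992; Härdle et al., 1998, Chapter 8).

The prior draws the factors independently, each as
$$q=\sum_{l\ge0}q_l,\qquad q_l=a_l\sum_{m\in\mathbb Z}\xi_{lm}\varphi_{lm},\qquad a_l=c_0\eta h^\gamma2^{-\Lambda l}\quad(l\ge1).$$
The $\xi_{lm}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. We have $\|q_l\|_\gamma\le Ca_lh_l^{-\gamma}$ for $l\ge1$, so a small $c_0$ ensures $\|q-q_0\|_\gamma\le\eta$. Mollifying the partial sums shows that $q\in\mathcal F$. Thus the prior stays in the window. With $a_0:=1$,
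$$\|q_l^{(i)}\|_\infty\le Ca_lh_l^{-i}\qquad(l\ge0,\ 0\le i\le M).\tag{4}$$
We write $\mathbb E_{\theta,v}$ and $\mathbb P_{\theta,v}$ for expectation and probability over both $\xi$ and the sample.

#### A.1.2. The information inequality

Let $\kappa=1/(32d)$. Call $x$ *central* in a box if, in each coordinate, its distance from both ends of the side is at least $\kappa$ times the length of that side.

Fix $x\in Q$. In the symmetric case, fix symmetric cells $A^1,\dots,A^B$ at $x$. In the tree case, fix one box $A^1$ with sides at most $1/2$ in which $x$ is central. All these cells lie in $W$.

**Proposition A.1.** *There is a function $J\ge0$ with $\int J(v)^2dv\le C$ for which the following holds. Let $T=\sum_{b\le B}T_b$, where $T_b$ is a bounded function of the radial data of $A^b$. Then for all $\theta,v$ and all real $\mu$,*
$$\Big|\frac{\partial}{\partial\theta}\mathbb E_{\theta,v}T\Big|\le\frac{J(v)}{\delta}\big(\mathbb E_{\theta,v}(T-\mu)^2\big)^{1/2}.$$

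To prove this we single out one coordinate $t$.

- In the symmetric case, let $t=v\cdot(z-x)$ and $\kappa_+=\kappa_-=1$.
- In the tree case, choose a longest side, say the $i$-th. Write it as $[x_i-\kappa_-D,\ x_i+\kappa_+D]$ with $\kappa_++\kappa_-=2$, and let $t=z_i-x_i$. Centrality gives $\kappa_\pm\ge2\kappa$.

We regard the corresponding factor $q$ and its basis functions as functions of $t$. This translation preserves (3) and (4). On $W$,
$$p=q(t)\,p^\perp,\qquad f=\varepsilon t+f^\perp .$$
The functions $p^\perp$ and $f^\perp$ are constant in the symmetric case, and depend only on the other coordinates in the tree case.

Let $\tau(t)=t/\kappa_+$ for $t\ge0$ and $\tau(t)=-t/\kappa_-$ for $t<0$. Define the folding operator
$$SG(r):=\kappa_+G(\kappa_+r)+\kappa_-G(-\kappa_-r),\qquad r>0,$$
so that $\int u(\tau(t))G(t)\,dt=\int_0^\infty u(r)\,SG(r)\,dr$.

The next proposition constructs a change $g$ of the design that imitates a change of $\theta$ after folding, up to a remainder $\chi$.

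**Proposition A.2.** *For every $\xi$ there are bounded functions $g$ and $\chi=\sum_{j\ge0}\chi_j$ with the following properties.*

*(a) $Sg=0$ and $Sq=S(tg)+\chi$.*

*(b) $g=\sum_{l\ge1}\sum_m a_l\lambda_{lm}\varphi_{lm}$ in $L_2$, with partial sums bounded uniformly in $\xi$. Each $\lambda_{lm}$ depends only on the levels of $\xi$ below $l$, and $\sum_{l,m}\lambda_{lm}^2\le C\delta^{-2}$.*

*(c) With $r_j=4^jh$, the function $\chi_j$ is supported in $[0,2r_j]$, is bounded by $Ca_j$, and satisfies $\int_0^\infty r^i\chi_j(r)\,dr=0$ for $0\le i<d$.*

The remainder is concentrated on a slab of width about $h$. The following result shows that radial data perceive it only as they would a set of volume $Bh^d$. Let $\rho_b$ be the ratio for $A^b$. Let $\mathcal U$ be the space of sums $\sum_{b\le B}u_b(\rho_b(z))$, where each $u_b$ is bounded, measurable and zero on $(1,\infty]$.

**Proposition A.3.** *Define*
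$$\Gamma(v,\xi):=\sup_{U\in\mathcal U,\ \|U\|_2\le1}\Big|\int U(z)\,p^\perp\,\chi(\tau(t))\,dz\Big| .$$
*Then $\int\Gamma(v,\xi)^2dv\le CBh^d$ for every $\xi$.*

### A.2. Error Analysis of ERTR

**Proposition A.4.** *Let $\mathrm P\in\mathcal P(\beta,\gamma)$, $s=\min\{\beta,\gamma+1\}$ and $V>L\ge\lceil s\rceil-1$. For any cell $A$ at $x$, the estimator (1) satisfies*
$$\mathbb E(\hat f_{\mathrm E}(x)-f(x))^2\lesssim\operatorname{diam}(A)^{2s}+(n|A|)^{-1}.$$

### A.3. Error Analysis of ERCR

Here $h$ and $w$ are as in (2), and $\mathrm P\in\mathcal P(\beta,0)$. Extend $p$ by zero outside $\mathcal X$. With $y_\perp=y-(v\cdot y)v$, define
$$H_{j,v}(y):=\frac{\mathbf 1_{K_v}(y)}{|K_v|}\Big(\frac{v\cdot y}{w}\Big)^jy_\perp,\qquad m_j(x,v):=\int H_{j,v}(y)\,p(x+y)\,dy .$$

**Proposition A.5.** *Conditionally on $v(x)=v$,*
$$\mathbb E(\hat f_{\mathrm C}(x)-f(x))^2\lesssim w^{2\beta}+h^4+\frac1{nwh^{d-1}}+\sum_{j=0}^{2k}\|m_j(x,v)\|_2^2 .$$

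**Proposition A.6.** *For $0\le j\le2k$, we have $\int_{\mathbb S}\int_{\mathbb R^d}\|m_j(x,v)\|_2^2\,dx\,dv\lesssim h^3/w$.*

## B. Proofs

### B.1. Proofs of the Lower Bounds

#### B.1.1. A fundamental result on radial functions

For an integrable function $G$, write $\widehat G(\omega)=\int G(y)e^{-\mathrm i\omega\cdot y}dy$.

**Lemma B.1.** *In the symmetric case, let $G$ be a bounded, even, compactly supported real function on $\mathbb R$. Then*
$$\int_{\mathbb S}\ \sup_{U\in\mathcal U,\ \|U\|_2\le1}\Big|\int U(x+y)\,G(v\cdot y)\,dy\Big|^2dv\le C_dB\int_0^\infty|\widehat G(\omega)|^2\omega^{1-d}\,d\omega .$$

*Proof.* Translate $x$ to the origin, and assume that the right side is finite. Put
$$\widetilde U(u,v)=e^{du/2}\,\widehat U(e^uv),\qquad \widetilde G(u)=e^{(1-d/2)u}\,\widehat G(e^u).$$
By Plancherel's theorem, $U\mapsto\widetilde U$ is a constant multiple of an isometry into $L_2(\mathbb R\times\mathbb S)$. Also $\|\widetilde G\|_2^2=\int_0^\infty|\widehat G|^2\omega^{1-d}d\omega$.

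The marginal of $U$ in direction $v$ has Fourier transform $\omega\mapsto\widehat U(\omega v)$. Since $U$ and $G$ are real and even, Parseval's identity gives
$$\int U(y)G(v\cdot y)\,dy=\frac1\pi\int_{\mathbb R}\widetilde U(u,v)\,\widetilde G(u)\,du.\tag{5}$$
Let $\mathcal MU(\nu,v)$ and $\mathcal MG(\nu)$ be the Fourier transforms of $\widetilde U$ and $\widetilde G$ in $u$.

Dilating $U$ translates $\widetilde U$ in $u$ and multiplies it by a constant. Hence, for almost every $\nu$, the function $\mathcal M\mathbf 1_{rA^b}(\nu,\cdot)$ is a scalar multiple of $\mathcal M\mathbf 1_{A^b}(\nu,\cdot)$. We have $\{\rho_b\le r\}=rA^b$, so the indicators $\mathbf 1_{rA^b}$, $0<r\le1$, span a dense subspace of $\mathcal U$. It follows that for each $U\in\mathcal U$ and almost every $\nu$,
$$\mathcal MU(\nu,\cdot)\in\operatorname{span}\{\mathcal M\mathbf 1_{A^b}(\nu,\cdot):b\le B\}\subset L_2(\mathbb S).$$

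Apply the Gram–Schmidt procedure to these $B$ functions, retaining zero vectors. This gives jointly measurable functions $\Psi_b(\nu,v)$. Set $\Psi=\sum_b|\Psi_b|^2$. Then $\int\Psi(\nu,v)\,dv\le B$ and, almost everywhere,
$$|\mathcal MU(\nu,v)|^2\le\|\mathcal MU(\nu,\cdot)\|_{L_2(\mathbb S)}^2\,\Psi(\nu,v).$$
By Parseval's identity and the Cauchy–Schwarz inequality, for almost every $v$ the square of (5) is at most
$$C_d\,\|U\|_2^2\int\Psi(\nu,v)\,|\mathcal MG(\nu)|^2\,d\nu .$$
The left side of (5) is $L_2$-continuous on $\mathcal U$, because the cells are bounded. The supremum may therefore be taken over a countable dense set, so one null set of directions serves all $U$. Integrating over $v$ proves the lemma. ∎

#### B.1.2. Proofs related to Section A.1

*Proof of Proposition A.2.* We compensate each level of the prior using only strictly finer levels.

Fix a smooth function $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix smooth functions $\zeta_0,\dots,\zeta_{d-1}$ supported in $(1,2)$ with $\int r^{i'}\zeta_i(r)\,dr=\mathbf 1\{i=i'\}$ for $0\le i,i'<d$. Set
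$$\chi_j(r)=Sq_j(r)\,\zeta(r/r_j)-\sum_{i<d}\zeta_i(r/r_j)\int_0^\infty u^i\,Sq_j(r_ju)\,\zeta(u)\,du .$$
The integrals are $O(a_j)$ by (4), and (c) follows.

Next put $F_j(r)=(Sq_j(r)-\chi_j(r))/(2r)$, which vanishes on $(0,r_j]$. Define $g_j(0)=0$ and
$$g_j(\kappa_+r)=F_j(r)/\kappa_+,\qquad g_j(-\kappa_-r)=-F_j(r)/\kappa_-\qquad(r>0).$$
Then $Sg_j=0$ and
$$S(tg_j)(r)=(\kappa_++\kappa_-)\,rF_j(r)=Sq_j(r)-\chi_j(r).$$
Since $r_j\ge h_j$, the bound (4) and the Leibniz rule give
$$|F_j^{(i)}(r)|\le Ca_jh_j^{-i}\,r^{-1}\mathbf 1\{r\ge r_j\}\qquad(0\le i\le M).$$
Thus $g=\sum_jg_j$ converges uniformly and satisfies (a). Moreover,
$$\|g_j^{(i)}\|_2\le Ca_jh_j^{-i}r_j^{-1/2}\qquad(0\le i\le M).$$

Write $g_j=\sum_{l>j}g_{jl}$, where $g_{j,j+1}=\Pi_{j+1}g_j$ and $g_{jl}=(\Pi_l-\Pi_{l-1})g_j$ for $l>j+1$. By (3),
$$\|g_{jl}\|_2\le Ca_jr_j^{-1/2}2^{-M(l-j)},$$
which is summable over all $j<l$. Each $g_{jl}$ lies in the range of $\Pi_l$, so we may write $g_{jl}=a_l\sum_m\lambda_{jlm}\varphi_{lm}$. We have $a_j/a_l\le Ch^{-\gamma}2^{\Lambda(l-j)}$ and $r_jh_l=h^22^j2^{-(l-j)}$. Hence
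$$\Big(\sum_m\lambda_{jlm}^2\Big)^{1/2}=\frac{\|g_{jl}\|_2}{a_lh_l^{1/2}}\le Ch^{-1-\gamma}\,2^{-j/2}\,2^{-(M-\Lambda-1/2)(l-j)} .$$
The sum of the right side over all $j<l$ is $O(\delta^{-1})$. Since $g_j$ depends only on $q_j$, the coefficients $\lambda_{lm}=\sum_{j<l}\lambda_{jlm}$ satisfy (b). ∎

*Proof of Proposition A.3.* Define $\Gamma_j$ like $\Gamma$, with $\chi_j$ in place of $\chi$. It suffices to prove
$$\int\Gamma_j^2\,dv\le CBa_j^2r_j^d.\tag{6}$$
Indeed, $\Gamma\le\sum_j\Gamma_j$, and $\sum_ja_jr_j^{d/2}\le Ch^{d/2}$ because $\Lambda>d$.

In the symmetric case, apply Lemma B.1 to $G(t)=\chi_j(|t|)$. The moments of $G$ of order below $d$ vanish, so $|\widehat G(\omega)|\le Ca_jr_j(r_j|\omega|)^d$. Use this bound for $\omega\le1/r_j$ and Plancherel's theorem for $\omega>1/r_j$. This gives
$$\int_0^\infty|\widehat G|^2\omega^{1-d}\,d\omega\le Ca_j^2r_j^d+Cr_j^{d-1}\|G\|_2^2\le Ca_j^2r_j^d .$$

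In the tree case, $U=u(\rho)$ and $\rho=\max\{\tau(t)/D,\rho^\perp\}$, where $\rho^\perp$ depends only on the other coordinates (and is zero if $d=1$). Consider a line in the $t$-direction on which $\rho^\perp\ge2r_j/D$. On this line, $Up^\perp$ is constant over the support of $\chi_j\circ\tau$. Since $\int\chi_j(\tau(t))\,dt=0$, the line contributes nothing.

The rest of the integral is confined to $\{\rho\le2r_j/D\}$. Every side of the box is at most $2D$, so this set has volume at most $(4r_j)^d$. The Cauchy–Schwarz inequality gives (6). ∎

*Proof of Proposition A.1.* Fix $v$. Let $F(\theta,\xi)$ be the expectation of $T$ given all the parameters.

*Step 1: the derivative of $F$.* Let $\bar T_i(z,y)$ be the conditional expectation of $T$ given the parameters and $(X_i,Y_i)=(z,y)$. It takes a common value $\bar T_i(*)$ for all $z\notin W$. Each $T_b$ sees this observation only through its record, and $y=\pm1$. Therefore
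$$\sum_{i=1}^n\big(\bar T_i(z,y)-\bar T_i(*)\big)=U_0(z)+yU_1(z)\qquad\text{for some }U_0,U_1\in\mathcal U .$$
The quantity $F$ is a polynomial in the restriction of $\mathrm P$ to $W\times\{-1,1\}$, the remaining mass being placed on $*$. By the product rule, if $p$ and $pf$ vary on $W$ at rates $\dot p$ and $(pf)^{\boldsymbol\cdot}$, then $F$ varies at rate
$$\int_W\big(U_0\,\dot p+U_1\,(pf)^{\boldsymbol\cdot}\big)\,dz .$$
In particular, writing $\partial_G$ for the derivative with respect to $q$ in direction $G$,
$$\partial_\theta F=\int U_1\,p^\perp q(t)\,dz,\qquad \partial_GF=\int(U_0+U_1f)\,p^\perp G(t)\,dz.\tag{7}$$

Given the parameters, projection onto sums of functions of single observations yields $\operatorname{Var}T\ge\sum_i\operatorname{Var}\bar T_i(X,Y)$. By the Cauchy–Schwarz inequality and then conditioning on $X$,
$$n\operatorname{Var}T\ge\operatorname{Var}\big(U_0(X)+YU_1(X)\big)\ge\int U_1^2(1-f^2)p\,dz\ge\tfrac38\|U_1\|_2^2.\tag{8}$$

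*Step 2: folding.* For $U\in\mathcal U$, the $t$-marginals of $Up^\perp$ and $Up^\perp f^\perp$ are functions of $\tau(t)$. In the symmetric case this holds because $U$ is even about $x$. In the tree case it follows from the formula for $\rho$ in the preceding proof. Their integrals against $G(t)$ therefore depend only on $SG$.

Now use $f=\varepsilon t+f^\perp$, Proposition A.2(a) and $S(\chi\circ\tau)=2\chi$ in (7). We obtain $\partial_gF=\varepsilon\int U_1p^\perp tg(t)\,dz$, and hence
$$\partial_\theta F=\frac1\varepsilon\,\partial_gF+\frac12\int U_1\,p^\perp\chi(\tau(t))\,dz.\tag{9}$$

*Step 3: the remainder.* By (8) and the Cauchy–Schwarz inequality, the prior mean of the absolute value of the last term in (9) is at most
$$C\big(n\,\mathbb E_\xi\Gamma(v,\xi)^2\big)^{1/2}\big(\mathbb E_{\theta,v}(T-\mu)^2\big)^{1/2}.$$

*Step 4: the design direction.* Since $T$ is bounded, the functional $G\mapsto\partial_GF$ is bounded on $L_2(\mathbb R)$, uniformly in $\xi$. Proposition A.2(b) and dominated convergence give
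$$\mathbb E_\xi\,\partial_gF=\lim_{l'\to\infty}\sum_{l\le l'}\sum_m\mathbb E_\xi\Big[\lambda_{lm}\frac{\partial F}{\partial\xi_{lm}}\Big].$$
At each level only finitely many $m$ contribute, because $W$ is bounded.

The prior density vanishes at $\pm1$. Its negative logarithmic derivative is $\sigma(u)=\pi\tan(\pi u/2)$, which has mean zero and variance $\pi^2$. Since $\lambda_{lm}$ does not depend on $\xi_{lm}$, integration by parts turns each summand into
$$\mathbb E_\xi\big[\lambda_{lm}\,\sigma(\xi_{lm})\,(F-\mu)\big].$$
The variables $\lambda_{lm}\sigma(\xi_{lm})$ are pairwise orthogonal, because $\lambda_{lm}$ depends only on lower levels. Therefore
$$|\mathbb E_\xi\,\partial_gF|\le\pi\Big(\mathbb E_\xi\sum_{l,m}\lambda_{lm}^2\Big)^{1/2}\big(\mathbb E_\xi(F-\mu)^2\big)^{1/2}\le\frac C\delta\big(\mathbb E_{\theta,v}(T-\mu)^2\big)^{1/2}.$$

Finally, $F$ is a polynomial in $\theta$ with bounded coefficients, so $\partial_\theta$ commutes with $\mathbb E_\xi$. Averaging (9) proves the inequality with
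$$J(v)=C+C\big(n\delta^2\,\mathbb E_\xi\Gamma(v,\xi)^2\big)^{1/2}.$$
Since $nBh^d\delta^2=1$, Proposition A.3 gives $\int J^2dv\le C$. ∎

#### B.1.3. Proofs related to Section 3.1

We first record a geometric fact. In any partition into boxes, the points that fail centrality in coordinate $i$ occupy length $2\kappa$ on almost every line through $\mathcal X$ in that direction. Their volume within $Q$ is therefore at most $16\kappa|Q|$. Summing over $i$ gives
$$|\{x\in Q:\ x\text{ is central in its leaf}\}|\ge|Q|/2.\tag{10}$$

The priors below do not depend on the cells or on the query. We may therefore condition on data-independent randomization, and integrate pointwise Bayes bounds over $x$. A single estimator may be truncated to $[-1,1]$ without increasing its risk.

*Proof of Theorem 3.1.* Fix a window. Draw $v$ uniformly from $\Sigma$, and draw $\theta$ from a squared-cosine density $\varpi$ that vanishes at the ends of $I$. Fix $x\in Q$, central in its leaf in the tree case. Put $T=\hat f_n(x)$ and
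$$R(v)=\int\mathbb E_{\theta,v}(T-f(x))^2\,\varpi(\theta)\,d\theta .$$
We have $\partial_\theta f(x)=1$. Integration by parts and Proposition A.1 with $\mu=f(x)$ give
$$1=\int\varpi\,\partial_\theta\mathbb E_{\theta,v}T\,d\theta+\int\varpi'\,\mathbb E_{\theta,v}(T-f(x))\,d\theta\le\Big(\frac{J(v)}\delta+C\Big)R(v)^{1/2}.$$
As $\delta\le1$, this yields $R(v)\ge\delta^2/(J(v)+C)^2$. By Jensen's inequality, the average of $R$ over $\Sigma$ is at least $c\delta^2$. Integrate over $x$, using $p\ge1/2$ and, in the tree case, (10). We conclude that
$$\sup_{\mathrm P\text{ in the window}}\mathcal E(\hat f_n,\mathrm P)\ge c\,\delta_{nB}^2\qquad\text{for all }n.\tag{11}$$
The standard window gives (i).

For (ii), let $\Omega_j$ be the set of parameters with $\mathcal E(\hat f_n,\mathrm P)\le j\epsilon_n$ for all $n\ge j$. Convergence in $\Omega$ implies pointwise convergence of $p$ and $f$. By Fatou's lemma the risk is lower semicontinuous, so $\Omega_j$ is closed. By (11) it contains no window, and so it has empty interior. Baire's theorem gives a parameter outside $\bigcup_j\Omega_j$, which proves (ii). ∎

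*Proof of Theorem 3.2.* Use the tree case with the standard window. Almost every $x$ lies in at most $N=(\log_2n)^d$ of the permitted boxes. Fix one in which $x\in Q$ is central, and write $f_\theta$ for the Bayes function with intercept $\theta$. For $u>0$, set
$$G(\theta,\theta')=\mathbb P_\theta\big(|T_{x,A}-f_{\theta'}(x)|\le u\big).$$
Proposition A.1, applied to the indicator of this event, shows that $G$ is $C/\delta$-Lipschitz in $\theta$. Also $\int G(0,\theta')\,d\theta'\le2u$. With $\Delta=\sqrt{u\delta}$,
$$\frac1\Delta\int_0^\Delta G(\theta,\theta)\,d\theta\le\frac{2u}\Delta+\frac{C\Delta}\delta=(2+C)\sqrt{u/\delta}.$$
Take $u=c\delta/N^2$, with $c$ so small that $\Delta\le1/4$ and the last bound is at most $1/(4N)$.

Draw $\theta$ uniformly from $[0,\Delta]$. Consider the set of $x\in Q$ for which some permitted box has $x$ central and gives error at most $u$. By the union bound, its expected volume is at most $|Q|/4$. The bound (10) holds for whichever partition is selected. Hence the error exceeds $u$ on a set of expected volume at least $|Q|/4$, and the Bayes risk is at least $u^2|Q|/8$. ∎

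*Proof of Theorem 3.3.* Use the standard window, with $\theta$ and $v$ uniform. The margin condition holds because $f$ is affine with $\|\nabla f\|_2\ge\varepsilon$ and $p\le2$. The excess misclassification risk of a classifier $\hat g$ is
$$\int|f|\,\mathbf 1\{\hat g\ne\operatorname{sign}f\}\,p\,dx .$$

Fix $x\in Q$, central in its leaf in the tree case. By Markov's inequality, there is a constant $C_1\ge2$ such that $J(v)\le C_1$ for at least half of the directions. For such a direction, let $\theta_x$ be the intercept at which $f(x)=0$. Then $|\theta_x|\le1/8$. Proposition A.1, applied to $\mathbf 1\{\hat g(x)=1\}$, gives
$$\mathbb P_{\theta_x+u,v}(\hat g(x)=-1)+\mathbb P_{\theta_x-u,v}(\hat g(x)=1)\ge1-\frac{2C_1u}\delta\ge\frac12$$
for $0<u\le\delta/(4C_1)$. At both of these intercepts, $|f(x)|=u$. Integrating over $u$, $v$ and $x$ bounds the Bayes excess risk below by $c\int_0^{\delta/(4C_1)}u\,du\gtrsim\delta^2$. ∎

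### B.2. Proofs of the Results for ERTR

*Proof of Proposition A.4.* Let $D=\operatorname{diam}(A)$, and let $Z$ be uniform on $(A-x)/D$. Put $\mu_r=\mathbb E(Y\mid X\in A_r)$. With $t=rD$,
$$\mu_r-f(x)=\frac{\mathbb E[(f(x+tZ)-f(x))\,p(x+tZ)]}{\mathbb E\,p(x+tZ)} .$$
If $s\le1$, this is $O(t^s)$. If $s>1$, it equals $tG(t)$, where
$$G(t)=\frac{\mathbb E\big[p(x+tZ)\int_0^1Z\cdot\nabla f(x+utZ)\,du\big]}{\mathbb E\,p(x+tZ)} .$$
Both $p$ and $\nabla f$ have bounded Hölder norms of order $s-1$, and the denominator is at least $1/2$. So $G$ has a uniformly bounded Hölder norm of order $s-1$ on $[0,D]$.

In either case, Taylor's theorem shows that $\mu_r$ is a polynomial in $r$ of degree at most $\lceil s\rceil-1$ with constant term $f(x)$, up to an error $O(D^s)$. By (1),
$$\Big|\sum_iw_i\mu_{i/V}-f(x)\Big|\lesssim D^s .$$

Let $N_r$ be the number of observations in $A_r$. Given $N_r$, the mean square of $\bar Y_r-\mu_r$ is at most $2/(N_r+1)$, including when $N_r=0$. Since $N_r$ is binomial, for $r\ge1/V$ we get
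$$\mathbb E(\bar Y_r-\mu_r)^2\le\frac2{(n+1)\,\mathrm P(X\in A_r)}\le\frac{4V^d}{n|A|}.$$
The last two displays prove the claim. ∎

*Proof of Theorem 3.4.* For the upper bounds, apply Proposition A.4 to the leaves of ERTR, or to balls of radius of order $n^{-1/(2s+d)}$ centred in $Q$.

For the lower bounds, Theorem 3.1 gives $n^{-2(\gamma+1)/(2(\gamma+1)+d)}$, and its proof uses only $Q$. In addition, with uniform design and binary responses, every estimator has worst-case expected squared $L_2(Q)$ error at least of order $n^{-2\beta/(2\beta+d)}$ over $C^\beta$ (Stone, 1982). The larger of these two bounds is $n^{-2s/(2s+d)}$. ∎

### B.3. Proofs of the Results for ERCR

*Proof of Proposition A.5.* For $y\in K_v$, write $y=\rho wv+y_\perp$ and $Z=(1,\rho,\dots,\rho^k)^\top$. Replace $f$ by its Taylor polynomial of degree $k$ at $x$, and expand that polynomial to first order in $y_\perp$. This gives
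$$f(x+y)=b^\top Z+\sum_{j<k}\rho^j\,c_j\cdot y_\perp+O(w^\beta+h^2),\tag{12}$$
where the vectors $b$ and $c_j$ are bounded and do not depend on $y$, and $b_0=f(x)$.

Let $N=n|K_v|\asymp nwh^{d-1}$. Summing over the observations in the cell, put
$$G_n=\frac1N\sum_iZ_iZ_i^\top,\qquad S_n=\frac1N\sum_iZ_i(Y_i-b^\top Z_i).$$
All entries of $G_n$ and $S_n$ have variance $O(1/N)$.

Under the uniform law on the cone, $\rho$ has density $dr^{d-1}$ on $[0,1]$. Since $p\ge1/2$, the smallest eigenvalue of $\mathbb EG_n$ is at least some $c>0$. By Chebyshev's inequality, the smallest eigenvalue of $G_n$ is at least $c/2$ outside an event of probability $O(1/N)$. On that exceptional event the error is at most $2$. Otherwise the fitted coefficients are $b+G_n^{-1}S_n$, so the error is $O(\|S_n\|_2)$.

Finally, (12) gives
$$\|\mathbb ES_n\|_2\lesssim w^\beta+h^2+\sum_{j\le2k}\|m_j(x,v)\|_2 ,$$
which completes the proof. ∎

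*Proof of Proposition A.6.* We have $\int p^2\le2$. By Plancherel's theorem, it therefore suffices to show that
$$\sup_{\omega\ne0}\int_{\mathbb S}\|\widehat H_{j,v}(\omega)\|_2^2\,dv\lesssim h^3/w.\tag{13}$$

For $\eta\in v^\perp$, let $\Phi(\eta)$ be the average of $u\,e^{-\mathrm iu\cdot\eta}$ over the unit ball of $v^\perp$. The parametrization (2) gives
$$\widehat H_{j,v}(\omega)=dh\int_0^1r^{j+d}\,e^{-\mathrm irw\,v\cdot\omega}\,\Phi(rh\,\omega_\perp)\,dr.\tag{14}$$

We claim that both $\Phi(\eta)$ and $(\eta\cdot\nabla)\Phi(\eta)$ are $O(\min\{1,\|\eta\|_2\})$. Indeed, $\Phi(0)=0$, and $\Phi$ and its gradient are bounded. Moreover, $(\eta\cdot\nabla)\Phi$ is a constant multiple of the Fourier transform of $\sum_i\partial_i\big(u_i\,u\,\mathbf 1\{\|u\|_2\le1\}\big)$. This is a finite vector measure, so its transform is bounded.

Estimate (14) once directly and once after an integration by parts in $r$. Together these give
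$$\|\widehat H_{j,v}(\omega)\|_2\lesssim\frac{h\min\{1,h\|\omega\|_2\}}{1+w|v\cdot\omega|}.$$
For $d\ge2$, a coordinate of a uniform point on $\mathbb S$ has a bounded density on $[-1/2,1/2]$. Hence
$$\int_{\mathbb S}(1+w|v\cdot\omega|)^{-2}\,dv\lesssim\frac1{w\|\omega\|_2}.$$
Since $\min\{1,h\|\omega\|_2\}^2\le h\|\omega\|_2$, the bound (13) follows. ∎

*Proof of Theorem 3.5.* For every $x$, the direction $v(x)$ has a density with respect to $dv$ that is bounded by a constant depending only on $d$. Integrating Proposition A.5 and applying Proposition A.6 gives
$$\mathcal E(\hat f_{\mathrm C},\mathrm P)\lesssim w^{2\beta}+h^4+\frac1{nwh^{d-1}}+\frac{h^3}w .$$
By (2), the first, third and fourth terms all equal $n^{-6\beta/((2\beta+1)(d+2))}$, and the second is smaller. ∎
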